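# Stick-breaking means of infinite depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ have a density on $(0,1)$. A real random variable $Y$ is a generator of $Z$ if $Z\stackrel{\mathcal L}{=}VY+(1-V)Z$, with independence on the right. We determine all laws that have a generator, which has a generator in turn, and so on forever. These are also the possible limit laws of $n$-fold iterated means. Each is a mixture of infinitely divisible laws built from stable laws with indices in $(0,\min(2,\alpha^*)]$, where $\alpha^*>1$ is computed from $V$. The weights of the stable components are martingale limits on a binary tree, and the free parameters are a real number and two finite measures. For Dirichlet means $\alpha^*>2$, and up to location and scale exactly one nonconstant law in the class has finite variance. For some $V$ with density bounded away from zero, none has.

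**Keywords and phrases.** Dirichlet means. Markov–Krein transform. Perpetuities. Smoothing transform. Stable laws. Branching random walk. Distribution theory.

## Introduction

Fix a random variable $V$ with a density on $(0,1)$. Following Devroye and James [2011], call $Y$ a *generator* of $Z$ if

$$Z\stackrel{\mathcal L}{=}VY+(1-V)Z. \tag{1}$$

For bounded $Y$ the solution is the stick-breaking mean $\sum_{t\ge1}W_tY_t$, where $W_t=V_t\prod_{s<t}(1-V_s)$ and the $V_t$ and $Y_t$ are independent copies of $V$ and $Y$. When $V$ is beta $(1,\theta)$, it is a Dirichlet mean.

A generator may itself be a mean. The Double CFTP sampler of Devroye and James reaches Poisson–Dirichlet means in this way. Two of their examples, both due to Diaconis and Kemperman [1996], also fit together. For uniform $V$, a logistic transform of a Cauchy variable generates the uniform law, and the uniform law generates the density $(e/\pi)\sin(\pi z)z^{-z}(1-z)^{-(1-z)}$. How far back can such a sequence be continued, and for which laws can it be continued forever?

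A *chain* is a finite or infinite sequence of real random variables with

$$Z_n\stackrel{\mathcal L}{=}VZ_{n+1}+(1-V)Z_n,\qquad n=0,1,\ldots \tag{2}$$

The *depth* of $Z$ is the supremum of the $n$ for which there is a chain $Z_0,\ldots,Z_n$ with $Z_0\stackrel{\mathcal L}{=}Z$. Constants and Cauchy variables generate themselves, so they have infinite depth. The Diaconis–Kemperman density will turn out to have depth two. Our aim is to list all laws of infinite depth, with no moment or sign conditions.

Variables on the right of a distributional identity are independent, and primes denote independent copies. We write $U$ for a uniform $[0,1]$ variable and $N$ for a standard normal. Complex powers are principal, and $C$ denotes a finite constant that may change from line to line.

## The representation

For $\alpha>0$ put

$$r(\alpha)=\frac{1-\mathbb E(1-V)^\alpha}{\mathbb EV^\alpha}=\Big(\sum_{t\ge 1}\mathbb EW_t^\alpha\Big)^{-1},\qquad \lambda(\alpha)=r(\alpha)^{1/\alpha}.$$

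Then $r(1)=1$, $r'>0$ and $(\log r)''<0$. Hence $\alpha^2(\log\lambda)'=\alpha(\log r)'-\log r$ has a negative derivative and is positive at $\alpha=1$.

Let $v_1$ be the essential supremum of $V$. As $\alpha\to\infty$, we have $\lambda(\alpha)\to1/v_1$. We also have $v_1^\alpha r(\alpha)\to\infty$, because $V$ has no atom at $v_1$. So $\lambda$ eventually exceeds its limit. It follows that $\lambda$ increases strictly up to a point $\alpha^*\in(1,\infty)$, decreases strictly afterwards, and has $\lambda''(\alpha^*)<0$.

Define $A_\alpha=r(\alpha)V^\alpha$, $B_\alpha=(1-V)^\alpha$ and $\kappa(\alpha,p)=\mathbb E\{A_\alpha^p+B_\alpha^p\}$. Since $\kappa(\alpha,p)-1=(r(\alpha)^p-r(\alpha p))\,\mathbb EV^{\alpha p}$,

$$\kappa(\alpha,p)-1\ \text{ has the sign of }\ \lambda(\alpha)-\lambda(\alpha p). \tag{3}$$

In particular $\kappa(\alpha,1)=1$. For $\alpha\le\alpha^*$, both $A_\alpha$ and $B_\alpha$ are at most $R=r(\alpha^*)$.

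Expanding both terms of (2) repeatedly produces a binary tree. Attach i.i.d. copies $V_u$ of $V$ to the finite binary words $u$, with $V$ itself at the root. Give the root length one, and set $L_{u1}=L_uV_u$ and $L_{u0}=L_u(1-V_u)$. Let $j_u$ be the number of ones in $u$, and let $\mathcal F_k$ be generated by the $V_u$ with $|u|<k$. If $X$ is a measurable function of the tree, $[X]_u$ is the same function evaluated on the subtree at $u$. With $c_u(\alpha)=r(\alpha)^{j_u}L_u^\alpha$, the sums

$$M_k(\alpha)=\sum_{|u|=k}c_u(\alpha)$$

form a martingale of mean one.

We use three known results. Their hypotheses hold because of (3), because every vertex has two children with bounded positive weights, and because $V$ has a density.

(i) For each $\alpha<\alpha^*$, $M_k(\alpha)$ converges almost surely and in $L^1$ to an almost surely positive limit $M(\alpha)$ [Kahane and Peyrière, 1976; Biggins, 1977]. Almost surely, the convergence is locally uniform and $M$ is analytic on $(0,\alpha^*)$ [Biggins, 1992].

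(ii) At $\alpha=\alpha^*$, the sums $\sum_{|u|=k}c_u\log(1/c_u)$ converge almost surely to a finite positive $D$ with $\mathbb ED=\infty$ [Biggins and Kyprianou, 2004]. The finite nonnegative functions of the tree that solve $X=A_{\alpha^*}[X]_1+B_{\alpha^*}[X]_0$ are exactly the constant multiples of $D$ [Alsmeyer, Biggins and Meiners, 2012, Theorem 6.2].

(iii) If $X\stackrel{\mathcal L}{=}VX+(1-V)X'$, then $\mathbb Ee^{itX}=e^{i\mu t-\sigma|t|}$ for some real $\mu$ and $\sigma\ge0$ [Alsmeyer and Meiners, 2013, Theorem 2.2].

Put

$$H_\alpha=\frac{\alpha^*-1}{\alpha^*-\alpha}\,M(\alpha)\quad(\alpha<\alpha^*),\qquad H_{\alpha^*}=D.$$

Then $H_1=1$, and almost surely, for all $\alpha\le\alpha^*$,

$$H_\alpha=A_\alpha[H_\alpha]_1+B_\alpha[H_\alpha]_0. \tag{4}$$

Let $J=(0,\min(2,\alpha^*)]$. For finite measures $\pi_+,\pi_-$ on $J$, define

$$\Psi_n(t)=\int_J\frac{r(\alpha)^nH_\alpha(-it)^\alpha+it}{\alpha-1}\,\pi_+(d\alpha)+\int_J\frac{r(\alpha)^nH_\alpha(it)^\alpha-it}{\alpha-1}\,\pi_-(d\alpha),$$

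where the integrands are extended by continuity to $\alpha=1$.

**Theorem.** *Let $V$ have a density on $(0,1)$. For a real random variable $Z$, the following are equivalent.*

*(a) $Z$ has infinite depth.*

*(b) $Z$ is a limit in distribution of random variables whose depths tend to infinity.*

*(c) There is an infinite chain with $Z_0\stackrel{\mathcal L}{=}Z$.*

*(d) $\mathbb Ee^{itZ}=e^{iat}\,\mathbb Ee^{\Psi_0(t)}$ for some real $a$ and some finite measures $\pi_+,\pi_-$ on $J$.*

*Moreover, the formula*

$$\mathbb Ee^{itZ_n}=e^{iat}\,\mathbb Ee^{\Psi_n(t)},\qquad n\ge0, \tag{5}$$

*is a one-to-one correspondence between infinite chains, taken in law, and triples $(a,\pi_+,\pi_-)$ with $\pi_-\{2\}=0$.*

Thus, passing from a law to its generator amounts to multiplying the weight of index $\alpha$ by $r(\alpha)$. Statement (b) covers all limits of $n$-fold iterated means, with any centering and scaling, and with an initial law that may depend on $n$.

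The closest earlier work concerns fixed points of the smoothing transform [Durrett and Liggett, 1983; Alsmeyer, Biggins and Meiners, 2012; Alsmeyer and Meiners, 2013]. In our language these are chains whose members are rescaled copies of one law, and they involve a single index. The Cauchy fixed point of the Dirichlet mean is studied by Yamato [1984] and by Letac and Piccioni [2018].

For constant $V$, which we exclude, iterating (1) gives nested classes of semi-selfdecomposable laws [Bunge, 1997; Maejima, Sato and Watanabe, 2000]. The model for those results is Urbanik's class $L_\infty$, the closure of the stable laws under convolution and limits [Urbanik, 1973; Sato, 1980]. Random weights bring in the factors $H_\alpha$ and the cut-off $\alpha^*$.

There is also an analytic parallel. Hamel and Nadirashvili [2001] constructed $[0,1]$-valued entire solutions of the Fisher–KPP equation from finite measures, and Guo, Wang and Zhou [2026] proved their conjectured classification. We do not use those results.

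From Caliebe [2003] and Alsmeyer and Meiners [2013] we borrow the plan of conditioning on the tree and identifying a random Lévy triplet. Two things change. The laws $Z_n$ vary with $n$, so small weights need not give negligible summands. Also, no single index is available to bound the expected Lévy measure. Alsmeyer and Mallein [2022] apply a Choquet–Deny argument to an expectation. Here it is applied to each realization of the tree.

## Three lemmas on the tree

Given positive functions $A,B$ of $V$, let $d_u$ be the product of the corresponding weights on the path to $u$, with $A$ for a one and $B$ for a zero.

**Lemma 1.** *Suppose $\eta=\mathbb E\{A^s+B^s\}<1$ for some $s>0$, and let $K>1$. Almost surely every ray has a first vertex with $d_u\le1/K$. The set $\mathcal S$ of these vertices satisfies $\mathbb E|\mathcal S|\le2K^s/(1-\eta)$.*

*Proof.* By Markov's inequality, the expected number of vertices with $d_u>1/K$ is at most $K^s\sum_k\eta^k$. Every member of $\mathcal S$ is a child of such a vertex. ∎

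Note that the event $\{u\in\mathcal S\}$ is independent of the subtree at $u$. The next lemma will give negligibility of the summands.

**Lemma 2.** *Let $q_n:(0,\infty)\to[0,1]$ be deterministic and nondecreasing, and put*

$$Q_n(t)=\limsup_{k\to\infty}\max_{|u|=k}q_{n+j_u}(L_ut).$$

*If $Q_n(0+)=0$ almost surely, then $Q_n\equiv0$ almost surely.*

*Proof.* Fix $\epsilon>0$. Let $b_n=\sup\{1/t:q_n(t)>\epsilon\}\in[0,\infty]$, with $\sup\emptyset=0$, and let $\ell_n=\limsup_k\max_{|u|=k}b_{n+j_u}L_u$. If $Q_n(t)<\epsilon$ then $\ell_n\le1/t$, and if $\ell_n=0$ then $Q_n\le\epsilon$ everywhere. It therefore suffices to show that $\ell_n\in\{0,\infty\}$ almost surely.

We have

$$\ell_n=\max\big(V[\ell_{n+1}]_1,\,(1-V)[\ell_n]_0\big). \tag{6}$$

Let $G_n(x)=\mathbb P\{\ell_n>x\}$. Then $\mathbb P\{\ell_n\le x\mid\mathcal F_k\}=\prod_{|u|=k}(1-G_{n+j_u}(x/L_u))$. By Lévy's zero-one law, almost surely, $\ell_n\le x$ if and only if $\sum_{|u|=k}G_{n+j_u}(x/L_u)\to0$. Using this for rational $x$, we obtain for fixed $m\ge0$ and $y>0$:

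$$\text{if } G_{j+m}(x)\le C\,G_j(yx)\text{ for all }j,x,\ \text{ then }\ y\,\ell_{n+m}\le\ell_n\ \text{ a.s.} \tag{7}$$

For $0<v<v_1$, (6) gives $G_j(vx)\ge\mathbb P\{V\ge v\}G_{j+1}(x)$. So $v_1\ell_{n+1}\le\ell_n$ by (7). Substituting in (6),

$$\ell_n\le\max(A[\ell_n]_1,B[\ell_n]_0),\qquad A=V/v_1,\quad B=1-V.$$

Both weights are almost surely less than one, so Lemma 1 applies for large $s$. With $K=2$ it gives $2\ell_j\le\max_{u\in\mathcal S}[\ell_j]_u$, whence $G_j(x)\le\mathbb E|\mathcal S|\,G_j(2x)$. By (7), $2\ell_n\le\ell_n$. ∎

The third lemma justifies the normalization of $H_\alpha$. That normalization is suggested by the convergence of $M(\alpha)/(\alpha^*-\alpha)$ proved by Madaule [2016], but elementary bounds suffice here.

**Lemma 3.** *For a $\sigma$-finite measure $\pi$ on $(0,\alpha^*]$, the integral $\int H_\alpha\,\pi(d\alpha)$ is almost surely finite if and only if $\pi$ is finite.*

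*Proof.* We prove two bounds. First, there are events $\Omega_b$ with $\mathbb P\{\Omega_b\}\to1$ and $\sup_{\alpha<\alpha^*}\mathbb E\{H_\alpha;\Omega_b\}<\infty$. This gives sufficiency.

Second, there is $c>0$ with $\mathbb P\{H_\alpha\ge c\}\ge c$ for all $\alpha$. This gives necessity. Indeed, if the integral $T$ is finite, choose $K$ with $\mathbb P\{T>K\}\le c/2$. Then $K\ge\mathbb E\{T;T\le K\}\ge(c^2/2)\,\pi((0,\alpha^*])$.

Away from $\alpha^*$, the first bound follows from $\mathbb EM(\alpha)=1$. On compact subsets of $(0,\alpha^*)$, the second follows from the continuity and positivity in (i). For $\alpha\le1/2$, we have $\kappa(\alpha,2)\le1-(1-r(\alpha))\mathbb EA_\alpha$ and

$$\mathbb EM_{k+1}^2\le\kappa(\alpha,2)\,\mathbb EM_k^2+2\,\mathbb EA_\alpha .$$

Hence $\mathbb EM(\alpha)^2\le2/(1-r(1/2))$, and the Paley–Zygmund inequality applies.

It remains to treat $\alpha$ just below $\alpha^*$. There is $\epsilon>0$ with $\lambda(\alpha(1+\epsilon))=\lambda(\alpha)$, and $\epsilon\asymp\alpha^*-\alpha$ because $\lambda''(\alpha^*)<0$. Let $\xi_k$ be the multiplicative random walk, started at one, with

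$$\mathbb Ef(\xi_1)=\mathbb E\{A_\alpha f(A_\alpha)+B_\alpha f(B_\alpha)\}.$$

By induction, the expectation of a function of $(\xi_0,\ldots,\xi_k)$ equals the expected sum, over $|u|=k$, of $c_u(\alpha)$ times the same function of the values $c_w(\alpha)$ along the path to $u$.

By (3), $\xi_k^\epsilon$ is a martingale. It tends to zero because its steps are not constant, and $\xi_{k+1}\le R\xi_k$. Put $s_b(x)=\mathbb P\{\sup_kx\xi_k\le b\}$. Stopping when $x\xi_k$ first exceeds $b$ gives

$$1-(x/b)^\epsilon\le s_b(x)\le1-(x/(bR))^\epsilon\le\epsilon\log(bR/x),\qquad 0<x\le b. \tag{8}$$

For $b\ge1$, let $\Omega_b=\{\sup_uc_u(\alpha^*)\le b\}$. Doob's inequality for $M_k(\alpha^*)$ gives $\mathbb P\{\Omega_b\}\ge1-1/b$. Since $\lambda(\alpha)\le\lambda(\alpha^*)$, we have $c_u(\alpha)\le c_u(\alpha^*)^{\alpha/\alpha^*}\le b$ on $\Omega_b$. By Fatou's lemma, $\mathbb E\{M(\alpha);\Omega_b\}\le s_b(1)\le\epsilon\log(bR)$. This is the first bound.

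For the second, call $u$ alive if $c_w(\alpha)\le2$ for every $w$ on the path to $u$, including $u$. Let $f(x)=xs_2(x)$. The sums

$$S_k=\sum_{|u|=k,\ u\text{ alive}}f(c_u(\alpha))$$

form a martingale, and $S_k\le M_k(\alpha)$. By (8), $\mathbb ES_k\ge\epsilon/2$ for small $\epsilon$, and $f(x)\le C\epsilon x^{3/4}$. Adding the conditional variances of the increments,

$$\operatorname{Var}S_k\le C\epsilon^2\,\mathbb E\sum_{u\text{ alive}}c_u(\alpha)^{3/2}=C\epsilon^2\,\mathbb E\sum_{m<\tau}\xi_m^{1/2},$$

where $\tau$ is the first time that $\xi_m>2$. Telescoping gives

$$(\kappa(\alpha,3/2)-1)\,\mathbb E\sum_{m<\tau\wedge k}\xi_m^{1/2}=\mathbb E\xi_{\tau\wedge k}^{1/2}-1\le\sqrt{2R}.$$

By (3), $\kappa(\alpha,3/2)\to\kappa(\alpha^*,3/2)>1$ as $\alpha\uparrow\alpha^*$. Thus $\lim S_k$ has mean at least $\epsilon/2$ and second moment at most $C\epsilon^2$. The Paley–Zygmund inequality gives the second bound near $\alpha^*$. At $\alpha^*$ itself, $D>0$. ∎

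## Additive arrays

An *additive array* is a family of finite nonnegative functions $X_n(t)$ of the tree, $n\ge0$, $t>0$, jointly measurable and nondecreasing in $t$, with $X_n(0+)=0$. It must satisfy, almost surely and for all $n,t$,

$$X_n(t)=[X_{n+1}]_1(Vt)+[X_n]_0((1-V)t). \tag{9}$$

No integrability is assumed.

**Proposition.** *For every additive array there is a unique deterministic finite measure $\rho$ on $(0,\alpha^*]$ such that, almost surely and for all $n,t$,*

$$X_n(t)=\int r(\alpha)^nt^\alpha H_\alpha\,\rho(d\alpha).$$

*Proof.* **Step 1: a law of large numbers.** Let $w_n(t)=1-\mathbb Ee^{-X_n(t)}$. For fixed $t$, almost surely,

$$\prod_{|u|=k}\big(1-w_{n+j_u}(L_ut)\big)=\mathbb E\{e^{-X_n(t)}\mid\mathcal F_k\}\to e^{-X_n(t)}.$$

Since $X_n(0+)=0$, Lemma 2 applies with $q_n=w_n$. So the largest of the $w_{n+j_u}(L_ut)$ tends to zero, and

$$S_{n,k}(t):=\sum_{|u|=k}w_{n+j_u}(L_ut)\to X_n(t). \tag{10}$$

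Almost surely this holds at all rational $t$, and by monotonicity at all continuity points of $X_n$.

**Step 2: each realization solves a linear equation.** For a sequence $h=(h_n)$ of functions, put

$$(Ph)_n(t)=\int\big(h_{n+1}(vt)+h_n((1-v)t)\big)\,\mathbb P\{V\in dv\}.$$

By (9), $(Pw-w)_n(t)=\mathbb E\{w_{n+1}(Vt)\,w_n((1-V)t)\}$. This lies between $0$ and $w_n(t)(Pw)_n(t)$. Hence $w\le Pw\le w/(1-w)$, and Step 1 gives, for rational $t$,

$$(PS_{\cdot,k})_n(t)=\sum_{|u|=k}(Pw)_{n+j_u}(L_ut)\to X_n(t).$$

The left side also tends to $(PX)_n(t)$ by bounded convergence, because $S_{n,k}$ is monotone and $V$ has no atoms. For the same reasons $PX$ is continuous in $t$. Therefore $X=PX$ everywhere, almost surely.

**Step 3: solving that equation.** This is the extreme point argument of Choquet and Deny [see Deny, 1960]. Let $\mathcal H$ be the cone of sequences $g$ of finite nonnegative nondecreasing functions with $Pg=g$. All these functions are continuous.

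Given $h\in\mathcal H$, choose $\epsilon_{n,m}>0$, $n\ge0$, $m\ge1$, with $\sum\epsilon_{n,m}h_n(m)\le1$. The set of $g\in\mathcal H$ obeying the same bound is convex and metrizable under pointwise convergence at the rationals. It is compact by Helly's theorem, bounded convergence and Fatou's lemma. By Choquet's theorem, $h$ is a mixture of its extreme points. A nonzero extreme point $g$ can be written as a sum of two members of $\mathcal H$ only if both are multiples of $g$.

Dilations in $t$ and the shift in $n$ preserve $\mathcal H$. So for a Borel set $E$, both $\mathbb E\{g_n((1-V)t);V\in E\}$ and its difference from $g=Pg$ belong to $\mathcal H$. The former is therefore a multiple of $g$. Shrinking $E$ to a point, we see that $g((1-v)\,\cdot)$ is a multiple of $g$ for each $v\in(0,1)$ in the support of $V$.

The $s>0$ for which $g(s\,\cdot)$ is a multiple of $g$ form a closed group of positive Lebesgue measure, which must be $(0,\infty)$. Hence $g_n(t)=a_nt^\alpha$ for some $\alpha\ge0$. The equation $Pg=g$ forces $a_{n+1}=r(\alpha)a_n$, where $r(0)=0$.

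Apply this to each realization of $X$. The condition $X_0(0+)=0$ excludes $\alpha=0$, and so

$$X_n(t)=\int r(\alpha)^nt^\alpha\,\Pi(d\alpha)$$

for a finite measure $\Pi$ on $(0,\infty)$. By Laplace inversion, $\Pi$ is unique and is a measurable function of the tree. Uniqueness turns (9) into

$$\Pi(d\alpha)=A_\alpha[\Pi]_1(d\alpha)+B_\alpha[\Pi]_0(d\alpha). \tag{11}$$

For a compact interval $I\subset(0,\infty)$, write $\bar A,\bar B$ for the suprema of $A_\alpha,B_\alpha$ over $I$, and $d_u$ for their products along paths.

**Step 4: there is no mass above $\alpha^*$.** Let $\alpha_0>\alpha^*$ and $s=\alpha^*/\alpha_0<1$. By (3), $\kappa(\alpha_0,s)<1$. By dominated convergence, $\mathbb E\{\bar A^s+\bar B^s\}<1$ for a small neighborhood $I$ of $\alpha_0$.

The array $X^I_n(t)=\int_Ir(\alpha)^nt^\alpha\,\Pi(d\alpha)$ is additive. By (11) and Lemma 1, $KX^I_n(t)\le\sum_{u\in\mathcal S}[X^I_n(t)]_u$. Since $1-e^{-x}$ is subadditive,

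$$1-\mathbb Ee^{-KX_n^I(t)}\le CK^s\big(1-\mathbb Ee^{-X_n^I(t)}\big),$$

with $C$ independent of $K,n,t$. Apply (10) to the two arrays $KX^I$ and $X^I$. We get $K\,\Pi(I)\le CK^s\,\Pi(I)$. Taking $K$ large shows that $\Pi(I)=0$. Countably many such intervals cover $(\alpha^*,\infty)$.

**Step 5: below $\alpha^*$, the mean of $\Pi$ is locally finite.** Let $I_0\subset(0,\alpha^*)$ be a compact neighborhood of $\alpha_0$, and let $G(x)=\mathbb P\{\Pi(I_0)>x\}$. Choose $\delta\in(0,1)$ so that, with probability at least $0.9$, both $A_\alpha$ and $B_\alpha$ exceed $\delta$ throughout $I_0$. By (11),

$$G(\delta x)\ge0.9\,(2G(x)-G(x)^2)\ge1.5\,G(x)\qquad\text{when }G(x)\le1/3.$$

So $G$ decays at least polynomially. Fix $\epsilon\in(0,1]$ with $\mathbb E\Pi(I_0)^\epsilon<\infty$ and $\alpha_0(1+\epsilon)<\alpha^*$. By (3), some neighborhood $I\subset I_0$ of $\alpha_0$ has $\eta=\mathbb E\{\bar A^{1+\epsilon}+\bar B^{1+\epsilon}\}<1$.

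Put $T=\Pi(I)$. For $|u|=k$, let $T_u=\sum_wd_w[T]_w$, where $w$ runs over the $k$ siblings of the nonroot vertices on the path to $u$. Then $T\le d_u[T]_u+T_u$, and $[\Pi]_u$ is independent of $(c_u,d_u,T_u)$. For $\alpha\in I$,

$$\mathbb E\sum_{|u|=k}c_u(\alpha)=1,\qquad \mathbb E\sum_{|u|=k}c_u(\alpha)d_u^\epsilon\le\eta^k,\qquad \mathbb E\sum_{|u|=k}c_u(\alpha)T_u^\epsilon\le\frac{R^\epsilon\,\mathbb ET^\epsilon}{1-\eta}=:C_0.$$

For the last inequality, use the subadditivity of $x^\epsilon$. The sibling at level $m$ contributes at most $R^\epsilon\eta^{m-1}\mathbb ET^\epsilon$.

Now write $T=\sum_{|u|=k}\int_Ic_u(\alpha)[\Pi]_u(d\alpha)$, and keep only the terms with $[T]_u\le b$, $d_u\le K/(2b)$ and $T_u\le K/2$. If any term is kept, then $T\le K$. Independence and Markov's inequality give

$$K\ge\mathbb E\{T;T\le K\}\ge\mathbb E\{T;T\le b\}\,\big(1-\eta^k(2b/K)^\epsilon-C_0(2/K)^\epsilon\big).$$

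Choose $K$ with $C_0(2/K)^\epsilon\le1/2$. Let $k\to\infty$, and then $b\to\infty$. This yields $\mathbb ET\le2K$.

**Step 6: identification.** Let $\bar\Pi=\mathbb E\Pi$. For a Borel subset $E$ of a compact interval in $(0,\alpha^*)$, (11) gives

$$\mathbb E\{\Pi(E)\mid\mathcal F_k\}=\int_EM_k(\alpha)\,\bar\Pi(d\alpha).$$

By (i) and Step 5, we may pass to the limit in $L^1$. Hence $\Pi=M\bar\Pi$ on $(0,\alpha^*)$. By (11) and (ii), $\Pi\{\alpha^*\}$ is a constant multiple of $D$.

So $\Pi(d\alpha)=H_\alpha\,\rho(d\alpha)$ for a deterministic $\sigma$-finite $\rho$, and $\rho$ is finite by Lemma 3. It is unique because, by Fubini's theorem, almost surely $H_\alpha>0$ for $\rho$-almost every $\alpha$. ∎

## Proof of the theorem

**Equivalence of (a), (b) and (c).** Clearly (c) implies (a), and (a) implies (b). Assume (b), and take chains $(Z_n^{(m)})_n$ of growing length with $Z_0^{(m)}\to Z$ in distribution. If $(Z_n^{(m)})_m$ is tight, then (2) exhibits $VZ_{n+1}^{(m)}$ as a difference of two tight sequences. As $V>0$, the sequence $(Z_{n+1}^{(m)})_m$ is tight too. A diagonal subsequence converges for every $n$, and (2) passes to the limit. This gives (c).

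**Formula (5) defines a chain.** The function $\psi_\alpha(t)=((-it)^\alpha+it)/(\alpha-1)$ is the characteristic exponent of a stable law. For $\alpha<2$, its Lévy measure lives on $(0,\infty)$, has tail $x^{-\alpha}/\Gamma(2-\alpha)$, and gives $\min(1,x^2)$ the integral $2/\Gamma(3-\alpha)$. For $\alpha=2$, it equals $-t^2+it$. It is bounded uniformly in $\alpha\in J$ for bounded $t$.

The first integrand in $\Psi_n$ is

$$r(\alpha)^nH_\alpha\,\psi_\alpha(t)-it\,\frac{r(\alpha)^nH_\alpha-1}{\alpha-1},$$

and the last ratio is bounded near $\alpha=1$ by (i). The second integrand is the same with $-t$ for $t$. By Lemma 3, $\Psi_n$ is almost surely the exponent of an infinitely divisible law. Its right and left Lévy tails are

$$\int_{J\setminus\{2\}}\frac{r(\alpha)^nH_\alpha x^{-\alpha}}{\Gamma(2-\alpha)}\,\pi_\pm(d\alpha). \tag{12}$$

Its Gaussian variance is $2r(2)^nH_2(\pi_++\pi_-)\{2\}$, read as zero if $2\notin J$.

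By (4),

$$\Psi_n(t)=[\Psi_{n+1}]_1(Vt)+[\Psi_n]_0((1-V)t). \tag{13}$$

Exponentiating and taking expectations gives (2). In particular, (d) implies (c).

**Conditioning a chain on the tree.** Let $(Z_n)$ be any infinite chain, with characteristic functions $\phi_n$. Put

$$\Phi_{n,k}(t)=\prod_{|u|=k}\phi_{n+j_u}(L_ut).$$

This is the characteristic function of the law $\nu_{n,k}$, given the tree, of $\sum_{|u|=k}L_uZ^u$. Here the $Z^u$ are independent, and $Z^u$ is distributed as $Z_{n+j_u}$.

By (2), $(\nu_{n,k})_k$ is a measure-valued martingale. It converges vaguely, almost surely, to some $\nu_n$ whose mean is the law of $Z_n$. So $\nu_n$ has mass one and the convergence is weak. The characteristic function $\Phi_n$ of $\nu_n$ satisfies $\mathbb E\Phi_n=\phi_n$ and

$$\Phi_n(t)=[\Phi_{n+1}]_1(Vt)\,[\Phi_n]_0((1-V)t). \tag{14}$$

Take $q_n(t)=\mathbb P\{t|Z_n-Z_n'|>1\}$. In a sum of independent symmetric variables, the tail of each term is at most twice the tail of the sum. The tightness of $(\nu_{n,k})_k$ therefore gives $Q_n(0+)=0$, and Lemma 2 applies. If $a_j$ is a median of $Z_j$, the weak symmetrization inequality now yields, almost surely and for all $n$ and $x>0$,

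$$\max_{|u|=k}\mathbb P\{L_u|Z^u-a_{n+j_u}|>x\mid\mathcal F_k\}\to0. \tag{15}$$

By Khintchine's theorem on null arrays [Gnedenko and Kolmogorov, 1954], $\nu_n$ is infinitely divisible.

**The Lévy measure and the Gaussian part.** Let $\Lambda_n$ and $\Sigma_n$ be the Lévy measure and Gaussian variance of $\nu_n$. By (14), each of

$$\Lambda_n((1/t,\infty)),\qquad\Lambda_n((-\infty,-1/t)),\qquad\Sigma_nt^2$$

is an additive array. Let $\rho_+,\rho_-,\rho_0$ be the measures supplied by the Proposition.

Since $\int\min(1,x^2)\,\Lambda_0(dx)<\infty$, the measures $\rho_\pm$ live on $(0,2)$, and $\int H_\alpha(2-\alpha)^{-1}\rho_\pm(d\alpha)$ is almost surely finite. By Lemma 3, the measures $\pi_\pm=\Gamma(2-\alpha)\rho_\pm$ are finite. Laplace uniqueness shows that $\rho_0$ lives on $\{2\}$, so it vanishes if $\alpha^*<2$. Add to $\pi_+$ an atom of mass $\rho_0\{2\}/2$ at $2$.

Comparison with (12) gives $\Phi_n(t)=\exp(it\gamma_n+\Psi_n(t))$ for real functions $\gamma_n$ of the tree. By (13) and (14),

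$$\gamma_n=V[\gamma_{n+1}]_1+(1-V)[\gamma_n]_0. \tag{16}$$

**The shifts are constant.** By (16), the laws of the $\gamma_n$ form a chain. In this part, $\phi_j$, $a_j$ and $\Phi_{n,k}$ refer to that chain. Then $\nu_{n,k}$ is the conditional law of $\gamma_n$ given $\mathcal F_k$, which converges to the point mass at $\gamma_n$. So $\Phi_{n,k}(t)\to e^{it\gamma_n}$ uniformly on $[0,1]$.

Fix a realization of the tree. For $|u|=k$, write $j=n+j_u$. By (15) for $n$ and $n+1$, when $k$ is large, $\phi_j$ and $\phi_{j+1}$ have continuous logarithms on $[0,L_u]$. These differ from $ia_js$ and $ia_{j+1}s$ by $o(1)$, uniformly in $u$ and $s$. For $v\in[0,1]$, put

$$\Delta_u(v)=\log\phi_{j+1}(vL_u)+\log\phi_j((1-v)L_u)-\log\phi_j(L_u)=ivL_u(a_{j+1}-a_j)+o(1).$$

Let $\mathbb E'$ denote integration in $v$ with respect to the law of $V$. By (2), $\mathbb E'e^{\Delta_u}=1$. As $V$ has a density, the modulus of its characteristic function stays away from one outside each neighborhood of the origin. Hence $\max_uL_u|a_{j+1}-a_j|\to0$, and $\Delta_u\to0$ uniformly.

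For small complex $z$ we have $|e^z-1-z|\le|e^z-1|^2$. Thus, for large $k$,

$$|\mathbb E'\Delta_u|\le\mathbb E'|e^{\Delta_u}-1|^2=\mathbb E'|e^{\Delta_u}|^2-1\le|\phi_j(L_u)|^{-2}-1.$$

The sum of these bounds over $|u|=k$ is at most $|\Phi_{n,k}(1)|^{-2}-1$, which tends to zero. On the other hand, $\sum_u\Delta_u(v)\to iv(\gamma_{n+1}-\gamma_n)$ uniformly in $v$. We conclude that $\gamma_{n+1}=\gamma_n$.

Now (16) and (iii) give $\phi_0(t)=e^{i\mu t-\sigma|t|}$. Since $\sum_{|u|=k}L_u=1$, we have $|\Phi_{0,k}(1)|=e^{-\sigma}$ for every $k$. This must tend to one, so $\sigma=0$. All the $\gamma_n$ therefore equal one constant $a$. This proves (5), and shows that (c) implies (d).

**Uniqueness.** For a chain given by (5), identity (13) shows that $\Phi_{0,k}(t)=\mathbb E\{e^{iat+\Psi_0(t)}\mid\mathcal F_k\}$. So the chain determines $e^{iat+\Psi_0(t)}$ as a function of the tree. When $\pi_-\{2\}=0$, the Lévy measure and Gaussian variance determine $\pi_\pm$, and then $a$ is determined too. ∎

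## Laws with finite variance, and positive laws

**Corollary 1.** *If $\alpha^*>2$, the laws of infinite depth and finite variance are those of $a+\sigma\sqrt{M(2)}\,N$, with $\sigma\ge0$ and $N$ independent of $M(2)$. If $\alpha^*\le2$, every nonconstant $Z$ of infinite depth has $\mathbb E|Z|^{\alpha^*}=\infty$. In both cases, bounded nonconstant laws have finite depth.*

*Proof.* Let $\beta=\min(2,\alpha^*)$. If $\pi_+$ or $\pi_-$ charges $(0,2)$, then by (12) a tail of $\Lambda_0$ is at least a positive random multiple of $x^{-\beta}$ for $x\ge1$. So $\nu_0$, and with it $Z$, has an infinite absolute moment of order $\beta$. Otherwise $Z$ is constant, or $2\in J$ and $Z\stackrel{\mathcal L}{=}a+\sigma\sqrt{H_2}\,N$ with $\sigma>0$. By (i) and (ii), $\mathbb EH_2$ is finite exactly when $\alpha^*>2$. ∎

**Corollary 2.** *A nonnegative $Z$ has infinite depth if and only if, for some finite measure $\pi$ on $(0,1]$,*

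$$\mathbb Ee^{-sZ}=\mathbb E\exp\Big(-\int_{(0,1]}s^\alpha M(\alpha)\,\pi(d\alpha)\Big),\qquad s\ge0.$$

*Proof.* In (d), $Z\ge0$ exactly when $\nu_0$ almost surely lives on $[0,\infty)$. This means no Gaussian part, no negative jumps, $\int\min(1,x)\,\Lambda_0(dx)<\infty$, and a nonnegative drift.

By (12) and Lemma 3, the first three conditions say that $\pi_-=0$, that $\pi_+$ lives on $(0,1)$, and that $m=\int(1-\alpha)^{-1}\pi_+(d\alpha)<\infty$. The exponent is then

$$it(a-m)-\int(-it)^\alpha H_\alpha(1-\alpha)^{-1}\,\pi_+(d\alpha).$$

The deterministic ratio $H_\alpha/M(\alpha)$ is bounded above and below on $(0,1]$. The integral therefore gives $\pi$ on $(0,1)$, and the drift $a-m\ge0$ gives $\pi\{1\}$. ∎

## Dirichlet means

When $V$ is beta $(1,\theta)$,

$$r(\alpha)=\frac{\Gamma(\theta+\alpha)}{\Gamma(\alpha)\Gamma(1+\theta)}.$$

Here $\alpha^*>2$ for every $\theta>0$. To see this, let $\psi$ denote the digamma function. The derivative $\lambda'(2)$ has the sign of

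$$2\psi(2+\theta)-2\psi(2)-\log(1+\theta).$$

This expression vanishes at $\theta=0$. It increases in $\theta$ because $2\psi'(2+\theta)>2/(2+\theta)\ge1/(1+\theta)$.

So all stable indices occur. By Corollary 1, there is exactly one nonconstant law of infinite depth and finite variance, up to location and scale. Its generator is the same law, dilated about its mean by $\sqrt{1+\theta}$.

A Dirichlet mean with given $\theta$ determines the law of its generator [Lijoi and Regazzini, 2004]. Thus (d) is a one-to-one parametrization, under the convention $\pi_-\{2\}=0$, of the laws lying in the range of every iterate of the Dirichlet mean map.

## A first example: uniform sticks

For $V=U$ we get $r(\alpha)=\alpha$ and $\alpha^*=e$. The variable $M=M(2)$ has mean one and satisfies

$$M\stackrel{\mathcal L}{=}2U^2M+(1-U)^2M'.$$

If $\mathbb EM^2$ were finite, squaring would give $\mathbb EM^2=\mathbb EM^2+2/15$. By Corollary 1, no nonconstant law with a finite fourth moment has infinite depth.

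A moment calculation makes this quantitative. Suppose that $Z$ is centered and nonconstant, with a finite fourth moment. By (1), the same is true of a generator $Y$, and

$$\mathbb EZ^2=\tfrac12\mathbb EY^2,\qquad 4\,\mathbb EZ^4=\mathbb EY^4+\tfrac12(\mathbb EY^2)^2.$$

The kurtosis of $Y$ is therefore that of $Z$ minus $1/2$. Kurtosis is at least one, and the uniform law has kurtosis $9/5$. So the uniform law has depth exactly one, and the Diaconis–Kemperman density has depth exactly two. The sequence described in the introduction cannot be extended backwards.

## A second example: the Gaussian component disappears

Let $V$ equal $U$ with probability $\epsilon^{3/2}$, and $\epsilon U$ otherwise. Its density is at least $\epsilon^{3/2}$ on $[0,1]$, so it meets the lower bound required by Double CFTP. As $\epsilon\downarrow0$,

$$\mathbb EV^\alpha\asymp\epsilon^{\min(\alpha,3/2)},\qquad1-\mathbb E(1-V)^\alpha\sim\alpha\epsilon/2.$$

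Hence $\log\lambda(\alpha)/\log(1/\epsilon)\to(\min(\alpha,3/2)-1)/\alpha$. The limit has a strict maximum at $3/2$. Since $\lambda$ is unimodal, $\alpha^*\to3/2$.

For small $\epsilon$, then, $\alpha^*<2$. By statement (b) and Corollary 1, no choice of initial laws, centering and scaling makes the iterated means converge to a nonconstant law of finite variance.

## Conclusions

When $V$ has a density, the laws of infinite depth are the mixtures in (d). Passing to the generator acts on them one index at a time, and indices above $\alpha^*$ cannot occur.

The proof does not cover $V$ with atoms, where periodic solutions can appear, nor vector-valued means. For general $V$, we have shown that the whole chain determines $(a,\pi_+,\pi_-)$. That its first member alone does so is established here only for Dirichlet means.

## References

Alsmeyer, G., Biggins, J.D. and Meiners, M., 2012. The functional equation of the smoothing transform. *Annals of Probability 40*, 2069–2105.

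Alsmeyer, G. and Mallein, B., 2022. A simple method to find all solutions to the functional equation of the smoothing transform. *Journal of Theoretical Probability 35*. arXiv:1907.04111.

Alsmeyer, G. and Meiners, M., 2013. Fixed points of the smoothing transform: two-sided solutions. *Probability Theory and Related Fields 155*, 165–199. arXiv:1009.2412.

Biggins, J.D., 1977. Martingale convergence in the branching random walk. *Journal of Applied Probability 14*, 25–37.

Biggins, J.D., 1992. Uniform convergence of martingales in the branching random walk. *Annals of Probability 20*, 137–151.

Biggins, J.D. and Kyprianou, A.E., 2004. Measure change in multitype branching. *Advances in Applied Probability 36*, 544–581.

Bunge, J., 1997. Nested classes of C-decomposable laws. *Annals of Probability 25*, 215–229.

Caliebe, A., 2003. Symmetric fixed points of a smoothing transformation. *Advances in Applied Probability 35*, 377–394.

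Deny, J., 1960. Sur l'équation de convolution $\mu=\mu*\sigma$. *Séminaire Brelot–Choquet–Deny, Théorie du Potentiel 4*.

Devroye, L. and James, L.F., 2011. The Double CFTP method. *ACM Transactions on Modeling and Computer Simulation 21*.

Diaconis, P. and Kemperman, J., 1996. Some new tools for Dirichlet priors. In: *Bayesian Statistics 5*, 97–106. Oxford University Press.

Durrett, R. and Liggett, T.M., 1983. Fixed points of the smoothing transformation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 64*, 275–301.

Gnedenko, B.V. and Kolmogorov, A.N., 1954. *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Guo, H., Wang, K. and Zhou, M., 2026. The Hamel–Nadirashvili conjecture for the Fisher–KPP equation. arXiv:2610.27896.

Hamel, F. and Nadirashvili, N., 2001. Travelling fronts and entire solutions of the Fisher–KPP equation in $\mathbb R^N$. *Archive for Rational Mechanics and Analysis 157*, 91–163.

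Kahane, J.-P. and Peyrière, J., 1976. Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics 22*, 131–145.

Letac, G. and Piccioni, M., 2018. Dirichlet curves, convex order and Cauchy distribution. *Bernoulli 24*, 1–29.

Lijoi, A. and Regazzini, E., 2004. Means of a Dirichlet process and multiple hypergeometric functions. *Annals of Probability 32*, 1469–1495.

Madaule, T., 2016. First order transition for the branching random walk at the critical parameter. *Stochastic Processes and their Applications 126*, 470–502.

Maejima, M., Sato, K. and Watanabe, T., 2000. Completely operator semi-selfdecomposable distributions. *Tokyo Journal of Mathematics 23*, 235–253.

Sato, K., 1980. Class L of multivariate distributions and its subclasses. *Journal of Multivariate Analysis 10*, 207–232.

Urbanik, K., 1973. Limit laws for sequences of normed sums satisfying some stability conditions. In: *Multivariate Analysis III*, 225–237. Academic Press.

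Yamato, H., 1984. Characteristic functions of means of distributions chosen from a Dirichlet process. *Annals of Probability 12*, 262–267.
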